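# Provably Good Knapsack Packings from Neural Heatmaps: A Threshold at 60/71

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hertrich and Skutella constructed ReLU networks that compute optimal or nearly optimal *values* of Knapsack instances, and observed that continuity prevents such networks from outputting an optimal *packing*. In practice, networks often output one or several heatmaps, which a greedy decoder turns into solutions. We determine how the number of heatmaps needed for a worst-case approximation guarantee $\alpha$ grows with the number $n$ of items. One heatmap suffices for all $n$ if and only if $\alpha\le 1/2$. For every $\alpha<60/71$, a number independent of $n$ suffices. For every $\alpha>60/71$, the required number is $\Theta(n)$, and $n+1$ heatmaps already give an optimal packing. The lower bounds hold for all continuous networks, whatever their size. Up to an arbitrarily small loss in $\alpha$, the upper bounds are attained by ReLU networks of size polynomial in $n$. The threshold arises from Brouwer's fixed point theorem on one side and the analysis of First Fit Decreasing for bin packing on the other.

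## 1. Introduction

A neural network with rectified linear units (an NN) computes a continuous function, whereas the solution of a combinatorial optimization problem jumps as the instance varies. Hertrich and Skutella (2023) avoid this mismatch for the Knapsack Problem by letting the network compute only the table of a dynamic program. They obtain optimal values with pseudo-polynomial size and $(1-\varepsilon)$-approximate values with polynomial size. At the end of their paper they note that no NN outputs the characteristic vector of an optimal packing. They leave the packing to a backtracking procedure outside the network.

Many practical systems proceed differently. The network assigns a score to each element, and a simple decoder builds a feasible solution from this *heatmap*. A single heatmap tends to blur several good solutions together, so the network is sometimes given several output *heads* and the best decoded solution is kept. Since the decoder is discontinuous, the continuity objection no longer applies directly. This leads to the following question:

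> *How many heatmaps must a neural network produce so that one of them is guaranteed to yield a good Knapsack packing?*

We show that the answer jumps from constant to linear at the approximation ratio $60/71\approx0.845$.

### Heatmaps for the Knapsack Problem

We use the instances of Hertrich and Skutella. Each item $i\in[n]$ has a positive integer profit $p_i$ and a real size $s_i\in(0,1]$. We write $p(S)$ and $s(S)$ for the total profit and size of a set $S$. A *packing* is a set with $s(S)\le1$, and $\mathrm{OPT}$ is the largest profit of a packing.

Given a heatmap $y\in\mathbb R^n$, the *decoder* scans the items by non-increasing score and packs each item that still fits. A *$k$-head map* assigns $k$ heatmaps to every instance with $n$ items and is continuous in the sizes for every fixed profit vector. It has *guarantee* $\alpha$ if, on every instance, some head yields profit at least $\alpha\,\mathrm{OPT}$ however ties are broken. Let $\kappa(n,\alpha)$ be the least $k$ for which such a map exists.

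### Related work

The closest work is that of Hertrich and Skutella (2023), whose dynamic program we use in Section 3. Hertrich and Sering (2021) construct NNs that output maximum flows, which can be chosen to depend continuously on the capacities. Work on exact expressivity, such as that of Bakaev et al. (2025), also concerns continuous target functions.

Heatmaps are widely used empirically; see, e.g., Joshi et al. (2019). Li et al. (2018) train a network with several heatmaps for independent sets and report that performance saturates at 32 heads. We are not aware of earlier worst-case bounds on the number of greedily decoded heatmaps.

Counting the continuous rules needed for a discontinuous task goes back to the topological complexity of Smale (1987) and Farber (2003). Related fixed point arguments bound list sizes in replicable learning (Chase et al. 2023, Dixon et al. 2023). The principle of using one rule per dimension, which underlies Section 3, is standard in topological complexity. Our addition there is a realization of polynomial size. Our setting differs from these in that the decoder partly repairs a blurred output, and the threshold measures how much it can repair.

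Disser et al. (2017) study greedy packing orders for unknown capacity. Kohli and Krishnamurti (1992) obtain ratio about $0.591$ with a particular greedy order for the unbounded Knapsack Problem. The constant $71/60$ is the asymptotic ratio of First Fit Decreasing on items of size at most $1/2$ (Johnson 1973, Johnson et al. 1974). We use that theorem and adapt its tight example. The separation of large and small profits is due to Ibarra and Kim (1975).

### Our contribution

For fixed $\alpha$ and large $n$, we prove the following bounds.

| Guarantee | Number of heads $\kappa(n,\alpha)$ |
|---|---|
| $0<\alpha\le 1/2$ | $1$ |
| $1/2<\alpha<60/71$ | at least $2$, at most a constant depending on $\alpha$ |
| $60/71<\alpha\le1$ | between $\lfloor n/5\rfloor/10$ and $n+1$ |

Section 3 gives the construction with $n+1$ heads. Sections 4 and 5 prove the two sides of the threshold, and Section 6 treats a single head. The value $\alpha=60/71$ itself remains open.

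### Ties and the scope of the lower bounds

Our constructions work for arbitrary tie-breaking. The linear lower bound holds even when ties are broken by item index. The lower bounds need no complexity assumption and apply to every architecture built from continuous operations.

They are worst-case statements. The bad instances may form a null set, although arbitrarily small errors in the scores can spread the failure to an open set (see Section 5). They do not cover randomized decoders, backtracking, or decoders that call the network repeatedly.

## 2. Preliminaries

### Building blocks for neural networks

An NN is a feedforward network with activation $\sigma(z)=\max\{0,z\}$ and affine outputs. Arcs may skip layers, and the size is the number of hidden neurons. Minima, maxima, and absolute values need constant size, so $m$ numbers can be sorted with size $O(m^2)$.

We write $[\,\cdot\,]$ for the truth value of a condition and $\chi_S$ for the characteristic vector of $S$. For an integer $z$ we have $[z\ge1]=\sigma(z)-\sigma(z-1)$. The product of a bit $b$ and a number $z\in[0,U]$, for a known bound $U$, is $\min\{z,Ub\}$.

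A bit $b$ is given *at scale* $\tau\ge0$ if the network has computed $\tau$ and $\tau b$. At scale $\tau$, conjunction is the minimum and negation is $x\mapsto\tau-x$. Polynomial-time functions have Boolean circuits of polynomial size, so NNs of polynomial size can evaluate them at any scale.

### Rounded profits and sorted costs

**Lemma 1.** *Let $P\in\mathbb N$ and $q_i=\lceil Pp_i/p_{\max}\rceil$, where $p_{\max}=\max_ip_i$. An NN of size $O(nP)$ computes all bits $[q_i=j]$. A $\beta$-approximate packing for the profits $q$ is $(\beta-n/P)$-approximate for the profits $p$.*

*Proof.* We have $q_i>j$ if and only if the integer $Pp_i-jp_{\max}$ is at least $1$. Moreover, $q_i-1\le Pp_i/p_{\max}\le q_i$. Hence the packing has profit at least $\beta\,\mathrm{OPT}-np_{\max}/P$, and $p_{\max}\le\mathrm{OPT}$. ∎

In the constructions we may thus assume that the profits lie in $[P]$ and that the bits $[p_i=j]$ are available. After rounding, the largest profit is exactly $P$. The *cost* of item $i$ is
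$$d_i=s_i/p_i=\sum_{j=1}^P\min\{s_i,[p_i=j]\}/j.$$

Consider a set of items determined by the profits, with values $e_i\in(0,2)$. Form the list containing $p_i$ copies of each $e_i$, padded with entries $2$. Let $Q_w(e)$ be its $w$-th smallest entry. An NN of size polynomial in $n$, $P$, and $w$ computes $Q_w(e)$ by sorting.

For the cost list of all items, put $F(v)=Q_1(d)+\dots+Q_v(d)$. Every set of profit $v$ has size at least $F(v)$, so $F(\mathrm{OPT})\le1$. We need the usual bound for the greedy algorithm.

**Lemma 2.** *If $F(v)\le1$, scanning by non-decreasing cost yields profit at least $v-P$.*

*Proof.* Because of the padding, $v$ is at most the total profit. This settles the case that nothing is rejected. Otherwise, let $v'$ be the profit of the items up to and including the first rejected one. Their size is $F(v')>1$, so $v'>v$. ∎

## 3. An Exact NN with $n+1$ Heads

### High-level idea of the construction

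An optimal packing is determined by the outcomes of the comparisons in the dynamic program. An NN cannot turn these outcomes into ordinary bits, but it can obtain them at a scale that shrinks to zero when an outcome is about to change. We backtrack at that scale.

The network does not know how many comparisons are exact ties, so it tries every possible number. Each attempt is sent to the head indexed by the dimension of the space on which its presumed ties hold. The correct attempt then has a head to itself.

**Theorem 1.** *There is an NN with $n+1$ heads and size polynomial in $n$ and $P$ such that, on every instance with profits at most $P$, one head is a positive multiple of the characteristic vector of an optimal packing. Hence $\kappa(n,1)\le n+1$. For unbounded profits, there is an NN with $n+1$ heads, guarantee $1-\varepsilon$, and size polynomial in $n$ and $1/\varepsilon$.*

### Details of the construction and correctness

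We start with the truncated dynamic program of Hertrich and Skutella. Put $f(v,i)=0$ for $v\le0$. For $v\in[nP]$ and $i\in[n]$, put $f(v,0)=2$ and
$$f(v,i)=\min\{f(v,i-1),\ f(v-p_i,i-1)+s_i\}.$$
An NN of polynomial size computes the table and the *tests*
$$z_{v,i}=f(v,i-1)-f(v-p_i,i-1)-s_i,\qquad z_v=1-f(v,n).$$
Let $M$ be the number of tests. They all lie in $[-3,3]$.

For an arbitrary vector $\xi\in\{-1,0,1\}^M$, define a set $S(\xi)$ by backtracking. Start at the largest $v$ with $\xi_v\ge0$, or at $v=0$ if there is none. For $i=n,\dots,1$, take item $i$ and subtract $p_i$ from $v$ whenever $v>0$ and $\xi_{v,i}=1$. If $\xi^*$ is the true sign vector of the tests, then $S(\xi^*)$ is an optimal packing.

Now regard the sizes and table entries as unknowns. Let $A(\xi)$ be the affine space defined by the initial values and the equations
$$
\begin{aligned}
f(v,i)&=f(v,i-1)&&\text{if }\xi_{v,i}\le0,\\
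f(v,i)&=f(v-p_i,i-1)+s_i&&\text{if }\xi_{v,i}\ge0,\\
f(v,n)&=1&&\text{if }\xi_v=0.
\end{aligned}
$$
The empty set has dimension $-1$. Both $S(\xi)$ and $\dim A(\xi)$ can be computed from $\xi$ and the profits in polynomial time.

**Lemma 3.** *We have $0\le\dim A(\xi^*)\le n$. If $\xi$ arises from $\xi^*$ by replacing one or more nonzero entries with zeros, then $\dim A(\xi)<\dim A(\xi^*)$.*

*Proof.* The true sizes and table form a point of $A(\xi^*)$, and the equations determine the table from the $n$ sizes. Replacing a nonzero sign with zero keeps all equations and adds one that this point violates. ∎

We next decompose the tests along the gaps between their sorted absolute values, as in the extension of Lovász (1983). Let these values be $a_1\le\dots\le a_M$, and put $a_0=0$ and $a_{M+1}=4$. For $0\le l\le M$, let $\tau_l=a_{l+1}-a_l$. Let $\xi^l$ arise from $\xi^*$ by zeroing the signs of all tests with $|z|\le a_l$.

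**Lemma 4.** *An NN of polynomial size computes $\xi^l$ and the profit bits at scale $\tau_l$.*

*Proof.* No test has absolute value strictly between $a_l$ and $a_{l+1}$. Hence
$$\min\{\tau_l,\sigma(\pm z-a_l)\}=\tau_l[\pm z>a_l].$$
A profit bit $b$ is converted by $\min\{\tau_l,4b\}$. ∎

*Proof of Theorem 1.* By Lemma 4, an NN of polynomial size computes the heads
$$y^r=\sum_{l=0}^M\tau_l\,[\dim A(\xi^l)=r]\,\chi_{S(\xi^l)},\qquad r=0,\dots,n.$$
Let $l^*$ be the number of tests equal to zero. For $l<l^*$ we have $\tau_l=0$. For $l=l^*$ we have $\tau_l>0$ and $\xi^l=\xi^*$. For $l>l^*$, Lemma 3 gives $\dim A(\xi^l)<\dim A(\xi^*)$. The head with $r=\dim A(\xi^*)$ therefore equals $\tau_{l^*}\chi_{S(\xi^*)}$.

Choosing $P=p_{\max}$ separately for each profit vector gives $\kappa(n,1)\le n+1$. The last assertion follows from Lemma 1. ∎

The head $y^n$ alone is optimal outside finitely many hyperplanes. The other heads provide the worst-case guarantee.

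## 4. Fewer Heads with Provable Approximation Guarantees

### High-level idea of the construction

We group items of similar profit into classes and let each head guess how many items to take from each class. If only a few items are tied at the relevant size, a head can single out the ones it wants. If many are tied, it gives them all the same score, and the decoder takes as many as fit. The head then controls only the order of these classes. A bin packing argument shows that some order retains a fraction $60/71$ of the profit.

Items of small profit need extra care, because their number is unbounded and their scores may fall between those of the classes.

**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a number $k=2^{O(\varepsilon^{-3}\log(1/\varepsilon))}$ with the following property. For every $n$, there is an NN with $k$ heads, size $k\cdot\mathrm{poly}(n,1/\varepsilon)$, and guarantee $60/71-\varepsilon$.*

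### Details of the construction and correctness

First Fit Decreasing (FFD) processes items by non-increasing size and puts each into the first bin with enough room. We use the following theorem of Johnson (1973) and Johnson et al. (1974). *If a list of items, each of size at most half the capacity, fits into $N$ bins, then FFD uses at most $\frac{71}{60}N+O(1)$ bins.*

Consider finitely many item types with sizes $a_j>0$ and unlimited supply, and a capacity $c\ge0$. A *pattern* is a vector of nonnegative integer multiplicities. The *greedy pattern* of a sequence of distinct types takes, for each listed type in turn, as many copies as still fit. The sequence may omit types.

**Lemma 5.** *Let $u$ be a pattern with $a\cdot u\le c$. For $v\ge0$ and $\mu\ge0$, put $V(x)=v\cdot x+\mu(c-a\cdot x)$. Then some greedy pattern $g$ satisfies $V(g)\ge\frac{60}{71}V(u)$.*

*Proof.* We use induction on the number of types, the case of no types being trivial. Delete the types with $u_j=0$. If some $a_j>c/2$, then $u_j=1$, and a sequence starting with $j$ takes exactly one copy. Apply the induction hypothesis to the other types with capacity $c-a_j$. Restoring type $j$ adds $v_j$ to both values.

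Otherwise, run FFD on $N$ copies of $u$, keeping items of one type consecutive. After adding empty bins if necessary, the number of bins lies between $N$ and $\frac{71}{60}N+O(1)$. The values $V$ of their patterns sum to at least $NV(u)$.

Let $\beta_j$ be the last bin that receives type $j$. Every earlier bin receives as many copies of $j$ as fit, and every later bin receives none. So every bin other than the $\beta_j$ holds a greedy pattern. If $V^*\ge0$ is the largest value of a greedy pattern, then
$$NV(u)\le\tfrac{71}{60}NV^*+O(1),$$
where the error term does not depend on $N$. Let $N\to\infty$. ∎

We now construct a network with guarantee $60/71-8\varepsilon$, where $1/\varepsilon\ge10$ is an integer. Round the profits with $P=n/\varepsilon$, and put
$$\delta=\varepsilon^2/32,\qquad R=7/\delta,\qquad \gamma=1/(\varepsilon\delta).$$
One head is $y=-d$. If $\mathrm{OPT}\ge7P$, it achieves ratio $6/7>60/71$ by Lemma 2.

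Every other head is a fixed NN specified by discrete *parameters*, and we include one head for each choice of them. Fix an instance with $P\le\mathrm{OPT}<7P$. We describe parameters that suit this instance. What the resulting head does on other instances is irrelevant.

Call an item *small* if $p_i\le\delta P$ and *large* otherwise. Every packing contains fewer than $R$ large items. Split the large items into at most $\gamma$ *classes* by profit intervals of length $\varepsilon\delta P$, and let $v_j$ be the lower end of interval $j$. Suppose an optimal packing consists of $m_j$ items of each class $j$ and a set $Z$ of small items. Then
$$\sum_jm_jv_j\ge(1-\varepsilon)(\mathrm{OPT}-p(Z)).\tag{1}$$

The next lemma finds a substitute for $Z$. Either suitable small items can be separated from the rest, or there are enough of nearly equal cost to fill any remaining space.

**Lemma 6.** *There are values $e_i$ for the small items, thresholds $\theta_1<\theta_2\le\theta_3$, and a number $\mu\ge0$ such that the sets of small items*
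$$X^-=\{i:e_i\le\theta_1\},\qquad X^+=\{i:e_i<\theta_2\},\qquad D=\{i:e_i<\theta_3\}$$
*have the following properties.*

*(a) $s(X^+)\le s(Z)$.*

*(b) If $X^-\subseteq X\subseteq X^+$, then $p(X)+\mu(s(Z)-s(X))\ge(1-4\varepsilon)p(Z)-2\varepsilon P$.*

*(c) If $\mu>0$, then $D$ is not a packing, and $p_i\ge\mu s_i$ for all $i\in D$.*

*The values $e_i$ and the thresholds are computed by one of $O(\varepsilon^{-2})$ fixed NNs of size $\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* Let $w$ be the largest multiple of the integer $\varepsilon P$ with $w\le(1-\varepsilon)p(Z)$. For (b), it suffices to prove the lower bound $(1-3\varepsilon)w-\varepsilon P$. If $w\le\varepsilon P$, take $e=d$, $\theta_1=-1$, and $\theta_2=\theta_3=\mu=0$.

Assume now that $w\ge2\varepsilon P$. All lists in this proof consist of small items. Whenever $d\le e\le(1+\varepsilon)d$, we have
$$Q_1(e)+\dots+Q_w(e)\le\frac{w}{p(Z)}\sum_{i\in Z}p_ie_i\le s(Z).\tag{2}$$
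We will take $\theta_2=Q_w(e)$. All entries belonging to $X^+$ are then among the first $w$, so (2) implies (a).

Let $L=8/\varepsilon$, and consider the *tilted costs*
$$e_i^\lambda=(1+\lambda i/n)\,d_i,\qquad\lambda\in\{\varepsilon/L,2\varepsilon/L,\dots,\varepsilon\}.$$

*Case 1: $Q_{w-\varepsilon P}(e^\lambda)<Q_w(e^\lambda)$ for some $\lambda$.* Take $e=e^\lambda$, $\theta_1=Q_{w-\varepsilon P}(e)$, $\theta_2=\theta_3=Q_w(e)$, and $\mu=0$. Then $p(X^-)\ge w-\varepsilon P$, which gives (b).

*Case 2: equality holds for every $\lambda$.* Each set $D_\lambda=\{i:e_i^\lambda=Q_w(e^\lambda)\}$ then has profit at least $\varepsilon P$. Distinct items give distinct affine functions of $\lambda$, so they tie for at most one $\lambda$. Hence two of the sets $D_\lambda$ share at most one item, and their union has profit at least
$$L\varepsilon P-\tfrac12L^2\delta P=7P>\mathrm{OPT}.$$
With $\theta=Q_w(d)$, every item of the union has cost at most $(1+\varepsilon)\theta$. Take
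$$e=d,\qquad\theta_1=(1-\varepsilon)\theta,\qquad\theta_2=\theta,\qquad\theta_3=(1+2\varepsilon)\theta,\qquad\mu=1/\theta_3.$$
Then (c) holds. Among the first $w$ entries of the list, those not belonging to $X$ exceed $\theta_1$. Thus (2) gives $s(Z)-s(X)\ge\theta_1(w-p(X))$. Since $\mu\theta_1\ge1-3\varepsilon$, property (b) follows.

The network depends only on $w$, the case, and $\lambda$. It does not need to compute $\mu$. ∎

We turn to the large items. Let $t_{j,1}\le t_{j,2}\le\cdots$ be the sizes in class $j$, padded with entries $2$, and put $t_{j,0}=0$. For each class with $m_j\ge1$, let $a_j=t_{j,m_j}$. Let $b_j$ count its items of size less than $a_j$, and let $b'_j$ count those of size at most $a_j$. Call the class *scarce* if $b'_j<2R$ and *abundant* otherwise. Since $b_j<m_j<R$, an abundant class has at least $R$ items of size exactly $a_j$. We call these its *copies*.

The parameters include $m_j$, $b_j$, and $\min\{b_j',2R\}$. Let $B$ consist of the $m_j$ smallest items of each scarce class, with ties broken by index, and the $b_j$ smallest items of each abundant class. For abundant classes put $u_j=m_j-b_j$. Comparison with the optimal packing gives
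$$s(B)+a\cdot u+s(Z)\le1,\qquad p(B)+v\cdot u\ge\sum_jm_jv_j,\tag{3}$$
where the scalar products range over the abundant classes.

Let $\tau$ be the minimum of $1$, of $\theta_2-\theta_1$, of all gaps $t_{j,b_j+1}-t_{j,b_j}$, and of the gaps $t_{j,b'_j+1}-t_{j,b'_j}$ of the scarce classes. All these numbers are positive on our instance.

**Lemma 7.** *For fixed parameters, an NN of size $\mathrm{poly}(n,1/\varepsilon)$ computes $\tau$, the sizes $a_j$, and $\tau\chi_B$.*

*Proof.* Class membership is given by the profit bits, and sorting yields the $t_{j,r}$. This gives $\tau$ and the $a_j$. If $t_{j,r+1}-t_{j,r}\ge\tau$, then on class $j$ the expression $\min\{\tau,\sigma(t_{j,r+1}-s_i)\}$ equals $\tau$ for the $r$ smallest items and $0$ for the others.

Taking $r=b_j$ selects the items smaller than $a_j$. In a scarce class, subtracting this from the expression for $r=b'_j$ gives $x_i=\tau[s_i=a_j]$. The first $m_j-b_j$ of these tied items are selected by
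$$\min\Big\{x_i,\ \sigma\Big((m_j-b_j)\tau-\sum_{i'<i}x_{i'}\Big)\Big\},$$
where the sum is taken within the class. ∎

Each small item receives the score
$$y_i=\min\{\tau,\sigma(\theta_2-e_i)\}+\min\{\tau,\sigma(\theta_3-e_i)\}.$$
This score equals $2\tau$ on $X^-$, exceeds $\tau$ only on $X^+$, and is positive exactly on $D$.

We place the abundant classes in a range of scores where the small items cannot disturb them. Put $H=(R+1)^\gamma$. For $h\in[H+1]$, define
$$\eta_h=2-\frac{h}{H+1},\qquad X_h=\{i\text{ small}:y_i>\eta_h\tau\},\qquad c_h=1-s(B)-s(X_h).$$
Then $X^-\subseteq X_1\subseteq\dots\subseteq X_{H+1}\subseteq X^+$. By (3) and Lemma 6(a), every $c_h$ is at least $a\cdot u$.

Consider the patterns $x$ over the abundant classes with entries at most $R$. There are at most $H$ of them. The $H+1$ sets $\{x:a\cdot x\le c_h\}$ are nested and nonempty, so two consecutive ones coincide. Fix such indices $h,h+1$, and write $X=X_{h+1}$ and $c=c_{h+1}$.

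Apply Lemma 5 to the abundant classes with this $c$ and the given $u,v,\mu$. It yields a sequence with greedy pattern $g$. Assign equally spaced numbers $\rho_j\in(\eta_{h+1},\eta_h)$ to the listed classes, decreasing along the sequence. The index $h$ and the sequence are the last parameters. A large item $i$ of class $j$ receives the score
$$
y_i=\begin{cases}
\max\{3\tau\chi_B(i),\ \sigma(\rho_j\tau-|s_i-a_j|)\}&\text{if class $j$ is listed},\\
3\tau\chi_B(i)&\text{otherwise.}
\end{cases}
$$

**Lemma 8.** *However ties are broken, the decoder obtains profit at least $p(B)+p(X)+V(g)-\delta P$.*

*Proof.* The copies of a listed class $j$ have score $\rho_j\tau$. There are at least $R$ of them, so one is rejected. The larger items of the class come later and are also rejected. Hence the only large items of positive score that get packed are members of $B$ and copies of listed classes.

The decoder first packs $B$ and $X_h$. It then meets the copies in the order of the sequence, interleaved with the items of $X\setminus X_h$. Let $x$ be the pattern of the copies packed so far. Its entries are less than $R$. After subtracting $B$ and the small items already packed, the capacity lies in $[c,c_h]$.

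By the choice of $h$, a copy of class $j$ is therefore accepted if and only if $a\cdot x+a_j\le c$. In particular, $a\cdot x\le c$ holds throughout, so every item of $X$ is accepted. Once all scores above $\eta_{h+1}\tau$ have been scanned, the knapsack holds exactly $B$, $X$, and the pattern $g$. This proves the lemma if $\mu=0$.

If $\mu>0$, the decoder next scans $D\setminus X$, before any item of score zero. By Lemma 6(c), it rejects one of these items. Up to and including the first rejected one, they have total size greater than $c-a\cdot g$, and hence profit at least $\mu(c-a\cdot g)$. The rejected item has profit at most $\delta P$. ∎

*Proof of Theorem 2.* By (3), we have $c-a\cdot u\ge s(Z)-s(X)$. Lemmas 5, 6(b), and 8, together with (1) and (3), show that the decoded profit is at least
$$
\begin{aligned}
&\tfrac{60}{71}\big(p(B)+v\cdot u+p(X)+\mu(s(Z)-s(X))\big)-\delta P\\
&\qquad\ge\tfrac{60}{71}\big((1-4\varepsilon)\mathrm{OPT}-2\varepsilon P\big)-\delta P
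\ \ge\ \big(\tfrac{60}{71}-7\varepsilon\big)\mathrm{OPT}.
\end{aligned}
$$
Rounding loses another $\varepsilon$ by Lemma 1. The number of parameter choices is at most
$$O(\varepsilon^{-2})\cdot(2R+1)^{3\gamma}\cdot H\cdot(\gamma+1)^\gamma=2^{O(\varepsilon^{-3}\log(1/\varepsilon))},$$
and each head has size $\mathrm{poly}(n,1/\varepsilon)$. Rescaling $\varepsilon$ finishes the proof. ∎

## 5. A Linear Lower Bound Beyond 60/71

### High-level idea of the proof

For $j=3,4,5$, consider items of profit $60/j$ and size $a_j$, where
$$a_3=\frac{100}{360},\qquad a_4=\frac{75}{360},\qquad a_5=\frac{61}{360}.$$
One item of each of the first two kinds and three of the last kind have profit $71$ and size $358/360$. Taking as many items as possible of any one kind gives profit $60$ and leaves no room for another item. This is a variant of the tight example for FFD.

To exceed $60$, a head must therefore single out a few items from many similar ones. We vary the sizes so that no fixed item is always useful. Brouwer's theorem then gives an instance on which all heads fail to single out an item.

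**Theorem 3.** *Let $n\ge50k+5$. For every $k$-head map there is an instance with profits in $\{12,15,20\}$ that has a packing of profit $71$ and size $179/180$, while every head yields profit at most $60$ when ties are broken by index.*

### Details of the proof

Partition $[n]$ into five consecutive *groups* $G_1,\dots,G_5$, each with more than $10k$ items. Form the classes $C_3=G_1$, $C_4=G_2$, and $C_5=G_3\cup G_4\cup G_5$. Items of $C_j$ have profit $60/j$.

Let $\Delta$ be the compact convex set of vectors $t\ge0$ whose coordinates sum to $1$ in each group. For $t\in\Delta$, give item $i\in C_j$ the size
$$s_i(t)=\max\{a_j,\ 1-nt_i\}.$$
Each group contains an item with $t_i\ge1/n$. These five items form the required packing of profit $71$.

A head $y$ *marks* item $i\in C_j$ at $t$ if, for some $\ell\in\{1,2,3,4\}$,
$$s_i<\frac1{\ell+1}\qquad\text{and}\qquad\Big|\Big\{i'\in C_j:\ s_{i'}\le\frac1{\ell+1},\ y_{i'}\ge y_i\Big\}\Big|\le\ell.\tag{4}$$

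**Lemma 9.** *The set of points at which a given head marks item $i$ is open in $\Delta$ and contained in $\{t:t_i>0\}$. At any point, a head marks at most ten items of each class.*

*Proof.* An item of $C_j$ outside the set in (4) is excluded by a strict inequality, so it remains excluded near $t$. This proves openness. If $t_i=0$, then $s_i=1$, and $i$ is not marked.

Fix a class and a value of $\ell$. Among the items satisfying (4), take one of lowest score. Its set in (4) contains all of them, so there are at most $\ell$. Finally, $1+2+3+4=10$. ∎

**Lemma 10.** *A head that marks no item yields profit at most $60$ when ties are broken by index.*

*Proof.* Let $C_j$ be the class of the first item scanned, and let $T$ consist of the items of $C_j$ with the top score. Since $C_j$ is an interval of indices, $T$ is scanned before all other items. Suppose the decoder packs $\ell\ge1$ items of $T$ and leaves capacity $r$.

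For each $j$ we have $ja_j+a_5>1$. Thus $\ell\le j$. If $\ell=j$, nothing else fits and the profit is $60$.

Assume that $\ell<j$. We claim that $r\le1/(\ell+1)$. Otherwise the $\ell$ packed items have total size less than $\ell/(\ell+1)$, so one of them has size less than $1/(\ell+1)$. Moreover, every item of $T$ of size at most $1/(\ell+1)$ was accepted, so there are at most $\ell$ such items. That packed item satisfies (4), a contradiction.

Since $3a_5>1/2$, $2a_5>1/3$, $a_3>1/4$, and $a_4>1/5$, we obtain the following upper bounds.

| $\ell$ | Profit from $T$ | Remaining capacity | Further profit |
|---|---|---|---|
| 1 | 20 | $1/2$ | 40 |
| 2 | 40 | $1/3$ | 20 |
| 3 | 45 | $1/4$ | 15 |
| 4 | 48 | $1/5$ | 12 |

In each row the two profits sum to $60$. ∎

*Proof of Theorem 3.* We use a fixed point map in the style of Nash (1951). Let $w_i(t)$ be the distance from $t$ to the set of points at which no head marks $i$. By Lemma 9, this set is closed and nonempty. So $w_i$ is continuous, and it is positive exactly where $i$ is marked.

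For an item $i$ in group $G$, define
$$\nu_i(t)=\max_{i'\in G}w_{i'}(t)-w_i(t),\qquad \Phi_i(t)=\frac{t_i+\nu_i(t)}{1+\sum_{i'\in G}\nu_{i'}(t)}.$$
The map $\Phi:\Delta\to\Delta$ is continuous, so it has a fixed point $t$ by Brouwer's theorem. At this point,
$$\nu_i=t_i\sum_{i'\in G}\nu_{i'}\qquad\text{for every group $G$ and all }i\in G.$$

Suppose that $G$ contains a marked item. At most $10k$ of its items are marked, so it also contains an unmarked one. Hence $\sum_{i'\in G}\nu_{i'}>0$. An item $i$ maximizing $w_i$ in $G$ is marked and has $\nu_i=0$, so $t_i=0$. This contradicts Lemma 9.

Thus no head marks any item at $t$, and Lemma 10 applies to every head. ∎

Decreasing all sizes of this instance slightly does not change the family of packings, and it changes the scores arbitrarily little. Hence, if scores may be perturbed adversarially by any fixed positive amount, the failure occurs on an open set of instances.

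## 6. Networks with a Single Head

### High-level idea

The classical $1/2$-approximation returns the better of the greedy packing and the most profitable item. One heatmap can interpolate between these by gradually promoting that item.

For the converse, we enlarge items of size $1/2$ one at a time, by ever smaller amounts. The set of top-scoring items can only shrink, so one item is a possible first choice in all the resulting instances.

**Theorem 4.** *We have $\kappa(n,1/2)=1$, and an NN with one head and size $\mathrm{poly}(n,1/\varepsilon)$ attains guarantee $1/2-\varepsilon$. Every one-head map has guarantee at most $1/2+O(1/\sqrt n)$.*

### Details of the proof

*Proof of Theorem 4.* Let $P=p_{\max}$, and let $a$ be the first item with this profit. Put
$$y_a=-d_a+2P\,\sigma\big(F(2P+1)-1\big),\qquad y_i=-d_i\quad(i\ne a).$$

*Case 1: $F(2P+1)\le1$.* The items are scanned by cost. By Lemma 2, the profit is at least $\max\{\mathrm{OPT},2P\}-P\ge\mathrm{OPT}/2$.

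*Case 2: $F(2P)>1$.* Then $\mathrm{OPT}<2P$. As the list is sorted, $F(2P+1)>1+1/(2P)$. Hence $y_a>0$, and $a$ is packed first.

*Case 3: $F(2P)\le1<F(2P+1)$.* Then $\mathrm{OPT}\le2P$, so we are done if $a$ is packed. Otherwise, move $a$ behind all other items of cost at most $d_a$. This only delays it, so it is still rejected and the packing is unchanged. The new order is by cost, and Lemma 2 gives profit at least $P$.

The map is continuous in the sizes, which proves $\kappa(n,1/2)=1$. Applying it to rounded profits gives the NN.

For the converse, take any one-head map and let $p_i=i$. In the instance $s^{n+1}$, all sizes equal $1/2$. For $i=n,\dots,1$, obtain $s^i$ from $s^{i+1}$ by increasing the size of item $i$. By continuity, the increase can be chosen so small that every top-scoring item at $s^i$ is also top-scoring at $s^{i+1}$. Some item $m$ is therefore top-scoring in all these instances. Break ties in its favor.

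At $s^{n+1}$, the decoder obtains at most $m+n$, whereas $\mathrm{OPT}=2n-1$. At $s^m$, it packs only item $m$, whereas $\mathrm{OPT}\ge2m-3$. Use the first instance if $m\le\sqrt n$ and the second otherwise. ∎

## 7. Conclusions and Future Work

The number of heads is a resource that depth and width cannot replace. With $o(n)$ heads, no continuous network guarantees more than $60/71$ under greedy decoding. Constantly many heads come arbitrarily close to this ratio, and $n+1$ heads reach optimality.

We do not know whether a bounded number of heads attains $60/71$ exactly. The constant in Theorem 2 is large, and even the best guarantee with two heads is open. It would also be interesting to find the corresponding thresholds for randomized decoders and for the heatmaps used in routing and independent set problems.
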